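\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HS}{\mathrm{HS}}

\title{\bf Positivity-Preserving Model Reduction of Self-Adjoint Semistable Systems at a Root-Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control systems on an $L^2$-space with $m$ nonnegative input profiles and a semigroup that is self-adjoint, positive and exponentially semistable. We prove that every such system has compartmental reduced models, with a nonnegative reconstruction of the whole state, whose $\mathcal H_2$- and $\mathcal H_\infty$-errors at order $r$ are $O(\exp(-c\sqrt{r/m}))$. The constant $c>0$ is absolute. Up to its value, this is also the best worst-case $\mathcal H_2$-rate for reduced models with no sign constraint. The proof rests on two results valid for every positive self-adjoint contraction semigroup: a sharp comparison of complex with real time, and the fact that the Riesz means of order $k$ preserve positivity up to an $L^2$-error exponentially small in $k$.
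\end{abstract}

\section{Introduction}

This article asks how much accuracy a reduced model of a diffusion must give up in order to keep its states nonnegative. In heat conduction, or in consensus on a graph, nonnegative sources produce nonnegative states, and these settle at an equilibrium that depends on what was put in. Ziemann and Zhou \cite{zz} studied such semistable systems in infinite dimensions, aiming at reduced models that are close in norm and also retain the qualitative behavior. They found an exact $\mathcal H_2$-error formula for reductions that commute with the generator, and proposed removing that assumption. For their heated bar the reduction is a truncated cosine series. For a discontinuous source it converges only algebraically, and it can produce negative temperatures. Much faster convergence is possible when signs are ignored, since the Gramian eigenvalues of parabolic systems with finitely many inputs decay like $\exp(-c\sqrt r)$ \cite{stillfjord}.

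There are reasons to expect positivity to be expensive. A positive realization can require far more states than a minimal one \cite{bf}, and unconditionally positive time-stepping schemes have order at most one \cite{bc}. Available methods include truncation with diagonal Gramians \cite{rv}, clustering \cite{ishizaki,cs} and compression of Markov chains \cite{fl}. Their error bounds involve quantities whose decay with the order depends on the system. In recent experiments on a thermal network \cite{lz}, positive reduced models were less accurate than balanced truncation. For symmetric systems with one input and one collocated output, balanced truncation does preserve positivity \cite{gd}, because the impulse response is a sum of exponentials with positive coefficients. This fails once the state is observed away from the source.

We show that for self-adjoint, positive, exponentially semistable systems with finitely many nonnegative inputs, positivity costs at most a constant in the exponent of the worst-case rate. No assumption is made on dimension, geometry or smoothness. To our knowledge, no root-exponential bound for positive reduced models was known in this class. The reduced model is a one-directional cascade of compartments, so it is not itself self-adjoint.

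\section{Problem Setting}

Let $X=L^2(\Omega,\mu)$ be separable, with $\mu$ a $\sigma$-finite measure, and consider
\begin{align}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{$\Sigma$}
\end{align}
where $C$ is a bounded operator into a Hilbert space. The choice $C=I$ is allowed. We write $L=-A$ and use the following assumptions.
\begin{enumerate}
\item[(A1)] $L$ is self-adjoint with spectrum in $[0,\infty)$, and $S(t)=e^{-tL}$ maps nonnegative functions to nonnegative functions.
\item[(A2)] The spectrum of $L$ lies in $\{0\}\cup[\gamma,\infty)$ for some $\gamma>0$.
\item[(A3)] $Bu=\sum_{i=1}^m u_ib_i$ with nonzero $b_i\in X$, $b_i\ge0$.
\end{enumerate}
Given (A1), assumption (A2) is exponential semistability: $\|S(t)-S_\infty\|\le e^{-\gamma t}$, where $S_\infty$ is the orthogonal projection onto $\ker A$. Examples are heat equations on bounded Lipschitz domains with insulated or cooled boundary, heat equations on compact manifolds, and reversible Markov processes with a spectral gap.

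A reduced model of order $r$ is a system
\begin{align}
\dot v=\hat Av+\hat Bu,\qquad \hat y=C\sigma v,\qquad v(0)=0, \tag{$\hat\Sigma$}
\end{align}
on $\mathbb R^r$, where the linear map $\sigma:\mathbb R^r\to X$ reconstructs the state. We call it a \emph{positive reduction} if $\hat B$ and the columns of $\sigma$ are nonnegative and $\hat A$ is compartmental, meaning that its off-diagonal entries are nonnegative and its columns sum to zero. Then $u\ge0$ implies $v\ge0$ and $\sigma v\ge0$. We call it \emph{conservative} if $\int\sigma e^{t\hat A}\hat Bu\,d\mu=\int Bu\,d\mu$ for all $t\ge0$ and $u\in\mathbb R^m$.

The error has impulse response $C(S(t)B-\sigma e^{t\hat A}\hat B)$. We write $\|\Sigma-\hat\Sigma\|_{\mathcal H_2}$ for its $L^2(0,\infty)$-norm, taken with the Hilbert--Schmidt norm $\|\cdot\|_\HS$. We write $\|\Sigma-\hat\Sigma\|_{\mathcal H_\infty}$ for the supremum of the operator norm of its Laplace transform over the open right half-plane. Positive and negative parts are denoted by $f_\pm=\max(\pm f,0)$.

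Our goal is Theorem \ref{main}, which bounds both errors for an explicit positive reduction. Sections \ref{complex} and \ref{riesz} supply the tools and use only (A1).

\section{Complex Time}\label{complex}

The estimates below do not depend on the dimension, so it is enough to prove them for matrices. By the \emph{matrix case} we mean that $L$ is a real symmetric positive semidefinite matrix with strictly negative off-diagonal entries, and that $f,g$ are unit vectors with strictly positive entries. All entries of $S(t)$ are then strictly positive for $t>0$.

\begin{lemma}\label{matrix}
Assume (A1) and let $f,g\ge0$ be unit vectors. Given finitely many bounded continuous functions $\psi$ on $[0,\infty)$, the numbers $\langle\psi(L)f,g\rangle$ can be approximated simultaneously, and arbitrarily well, by their counterparts in the matrix case.
\end{lemma}

\begin{proof}
Put $L_\tau=(I-S(\tau))/\tau$. By the spectral theorem, $\psi(L_\tau)\to\psi(L)$ strongly as $\tau\to0$. Choose orthogonal projections $E_n\to I$ strongly, each onto the span of the indicators of finitely many disjoint sets. Since $L_\tau$ is bounded, $\psi(E_nL_\tau E_n)\to\psi(L_\tau)$ strongly. In the basis of normalized indicators, $E_nf$ and $E_ng$ are nonnegative, and $E_nL_\tau E_n$ is a positive semidefinite $d\times d$ matrix with nonpositive off-diagonal entries. Add a small multiple of $dI-\mathbf 1\mathbf 1^\top$ to the matrix, add a small multiple of $\mathbf 1$ to the vectors, and normalize them.
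\end{proof}

Later we will restrict the flow to subsets of the state space at intermediate times.

\begin{definition}
In the matrix case, a \emph{word} of length $n$ is an entire function
\[
h(z)=\langle S(z/n)M_{n-1}S(z/n)\cdots M_1S(z/n)f,g\rangle,
\]
where the $M_i$ are nonzero diagonal matrices with entries in $\{0,1\}$. Its \emph{action} is $F(y)=-\log h(e^y)$, $y\in\mathbb R$.
\end{definition}

A word satisfies $h(t)>0$ for $t>0$ and $|h(z)|\le1$ for $\re z\ge0$. Hence $F$ is real analytic and nonnegative. The next proof is a weighted $L^2$-estimate in the manner of Davies \cite{davies}, with a moving weight formed from the forward and backward flows.

\begin{lemma}\label{ridge}
Every word satisfies $|h(te^{i\theta})|\le h(t)^{\cos\theta}$ for $t>0$ and $|\theta|\le\pi/2$.
\end{lemma}

\begin{proof}
By continuity we may take the diagonal entries of the $M_i$ in $(0,1]$. Write $A=(a_{xy})$ and $\beta=\cos\theta$. For $0\le s\le t$ solve
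\[
\dot u=Au,\quad \dot w=e^{i\theta}Aw,\quad \dot v=-Av,\qquad u(0)=w(0)=f,\quad v(t)=g,
\]
with jumps $u^+=M_ju^-$, $w^+=M_jw^-$ and $v^-=M_jv^+$ at $s=jt/n$. Then $u,v>0$, $\langle u,v\rangle\equiv h(t)$ and $\langle w(t),g\rangle=h(te^{i\theta})$. We claim that
\[
V(s)=\sum_x\rho_x|w_x|^2,\qquad \rho_x=(v_x/u_x)^\beta,
\]
is nonincreasing. At a jump, the term indexed by $x$ is multiplied by $(M_j)_{xx}^{2-2\beta}\le1$. Between jumps,
\[
\dot V=\sum_{x,y}a_{xy}\rho_x\Big[2\re\big(e^{i\theta}w_y\bar w_x\big)-\beta|w_x|^2\Big(\frac{v_y}{v_x}+\frac{u_y}{u_x}\Big)\Big].
\]
The diagonal terms vanish. For $x\ne y$ write $v_y/v_x=e^{q+p}$, $u_y/u_x=e^{q-p}$ and $\psi=\sqrt\rho\,w$. The terms $(x,y)$ and $(y,x)$ add up to $a_{xy}\ge0$ times
\[
4\re\big(\psi_y\bar\psi_x\cosh(\beta p-i\theta)\big)-2\beta\cosh p\,\big(e^q|\psi_x|^2+e^{-q}|\psi_y|^2\big).
\]
This is nonpositive, because $e^q|\psi_x|^2+e^{-q}|\psi_y|^2\ge2|\psi_x\psi_y|$ and
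\[
|\cosh(\beta p-i\theta)|^2=\sinh^2(\beta p)+\beta^2\le\beta^2\sinh^2p+\beta^2=\beta^2\cosh^2p.
\]
The claim follows. By H\"older's inequality,
\[
V(0)=\sum_x(f_x^2)^{1-\beta}(f_xv_x(0))^\beta\le h(t)^\beta,\qquad
\sum_x\frac{g_x^2}{\rho_x(t)}=\sum_x(g_x^2)^{1-\beta}(g_xu_x(t))^\beta\le h(t)^\beta.
\]
Cauchy--Schwarz now gives $|\langle w(t),g\rangle|^2\le V(t)h(t)^\beta\le h(t)^{2\beta}$.
\end{proof}

Taking $n=1$ and applying Lemma \ref{matrix}, we obtain the following.

\begin{theorem}\label{complexthm}
Assume (A1). For all nonnegative unit vectors $f,g$, all $t>0$ and all $|\theta|<\pi/2$,
\[
|\langle S(te^{i\theta})f,g\rangle|\le\langle S(t)f,g\rangle^{\cos\theta}.
\]
\end{theorem}

Equality holds when $f=g$ is an eigenvector. The classical complex-time estimates \cite{davies,coulhon} start from a Gaussian bound assumed at all real times, whereas Theorem \ref{complexthm} uses the actual value at a single time. We also need a consequence on the real axis.

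\begin{corollary}\label{action}
The action of a word satisfies $F''\le F$ and $|F'|\le F$. In particular, $F(y+s)\le e^{|s|}F(y)$.
\end{corollary}

\begin{proof}
For small $\theta$, Lemma \ref{ridge} reads $\re F(y+i\theta)\ge F(y)\cos\theta$. Comparing terms of order $\theta^2$ gives $F''\le F$. Variation of constants then gives $0\le F(y+s)\le F(y)\cosh s+F'(y)\sinh s$ for all real $s$. Let $s\to\pm\infty$.
\end{proof}

The bound $F'\le F$ says that $h(t)^{1/t}$ is nondecreasing, and $F''\le F$ says that $h$ is nearly log-convex. For powers of a symmetric nonnegative matrix, statements of both kinds were proved by Sa\u{g}lam \cite{saglam} with an entropy argument. His work suggested that a dimension-free estimate should exist here.

\section{The Riesz Means}\label{riesz}

\begin{definition}
The Riesz mean of order $k\ge1$ and cutoff $\lambda>0$ is $R_\lambda^k=(1-L/\lambda)_+^k$, defined by the spectral theorem.
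\end{definition}

These operators are not positive in general. For the Laplacian on the line, their kernels are oscillating Bessel functions. We will show that they are positive up to an exponentially small error. For a word $h$ put
\[
\I(h)=\sqrt{\frac k{2\pi}}\ \frac1i\int_{\re z=1}e^{k(z-1)}z^{-k-1}h(z)\,dz.
\]
Laplace inversion gives, for the word of length one,
\begin{equation}\label{inversion}
\I(h)=\frac{\sqrt{2\pi k}\,k^ke^{-k}}{k!}\,\langle R_k^kf,g\rangle,
\end{equation}
and the prefactor lies in $[1/2,1]$ by Stirling's formula.

We would like to read off the sign of $\I(h)$ at a real saddle point. This fails when $\log h$ bends sharply there, as it does for the sum of a rapidly growing and a rapidly decaying term. The next lemma separates such terms.

\begin{lemma}\label{split}
Let $h$ be a word of length $n$, let $t_+,t_->0$, and let $Q\ge1$ be an integer. Then $h=\sum_\alpha h_\alpha$ is a sum of at most $(2Qn+2)^n$ words of length $2n$, each labeled inner or outer. Every outer word satisfies $\min(h_\alpha(t_+),h_\alpha(t_-))\le e^{1-Q}$, and
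\[
\sum_{\alpha\ \mathrm{inner}}\sqrt{h_\alpha(t_+)h_\alpha(t_-)}\le2\,h\Big(\frac{t_++t_-}2\Big).
\]
\end{lemma}

\begin{proof}
Put $T_0(z)=T_n(z)=S(z/2n)$ and $T_i(z)=S(z/2n)M_iS(z/2n)$ for $0<i<n$, so that $h(z)=\langle T_n(z)\cdots T_0(z)f,g\rangle$. We insert coordinate projections $N_1,\dots,N_n$ between these factors. Given $N_1,\dots,N_i$, let
\[
w_i=N_iT_{i-1}(t_+)\cdots N_1T_0(t_+)f,\qquad
\varrho(x)=\log\frac{(T_i(t_-)w_i)_x}{(T_i(t_+)w_i)_x},
\]
with $w_0=f$. Partition the coordinates into the inner classes $\{l/n\le\varrho<(l+1)/n\}$, for integers $-Qn\le l<Qn$, and the outer classes $\{\varrho<-Q\}$ and $\{\varrho\ge Q\}$. Let $N_{i+1}$ run through the projections onto the nonempty classes. For each resulting sequence $\alpha=(N_1,\dots,N_n)$ set
\[
h_\alpha(z)=\langle T_n(z)N_nT_{n-1}(z)\cdots N_1T_0(z)f,g\rangle,
\]
and call $\alpha$ inner if all its classes are inner. Summing over $N_n$, then $N_{n-1}$, and so on, gives $\sum h_\alpha=h$.

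For $\varsigma\in\{+,-\}^{n+1}$, let $w_i^\varsigma$ and $h_\alpha^\varsigma$ denote the same products with each $T_j$ evaluated at $t_{\varsigma_j}$. Suppose that the first $i$ classes are inner, with indices $l_0,\dots,l_{i-1}$. Since the $T_j$ preserve order, induction on $i$ gives
\begin{equation}\label{factor}
c_i^\varsigma w_i\le w_i^\varsigma\le e^{i/n}c_i^\varsigma w_i,\qquad
c_i^\varsigma=\prod_{j<i,\ \varsigma_j=-}e^{l_j/n}.
\end{equation}
The product $c_n^\varsigma c_n^{-\varsigma}$ does not depend on $\varsigma$. Hence $h_\alpha(t_+)h_\alpha(t_-)\le e\,h_\alpha^\varsigma h_\alpha^{-\varsigma}$ for every inner $\alpha$ and every $\varsigma$. If $\varsigma$ is alternating, the semigroup law gives
\[
\sum_\alpha h_\alpha^{\varsigma}=\sum_\alpha h_\alpha^{-\varsigma}=h\Big(\frac{t_++t_-}2\Big).
\]
The stated inequality follows by Cauchy--Schwarz.

Now let $N_{i+1}$ be the first outer class of $\alpha$, and recall that all factors are contractions. If $\varrho\ge Q$ on this class, then $N_{i+1}T_i(t_+)w_i\le e^{-Q}T_i(t_-)w_i$, so $h_\alpha(t_+)\le e^{-Q}$. If $\varrho<-Q$, take $\varsigma=(-,\dots,-)$. Then \eqref{factor} gives $N_{i+1}T_i(t_-)w_i^\varsigma\le e^{1-Q}T_i(t_+)w_i^\varsigma$, so $h_\alpha(t_-)\le e^{1-Q}$.
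\end{proof}

Next we set up the saddle point method. Let $K=\eta k$, where $0<\eta\le10^{-7}$. For a word $h$ put
\[
W(\zeta)=e^{k(e^\zeta-1-\zeta)}h(e^\zeta),\qquad \varphi(y)=\log W(y)=k(e^y-1-y)-F(y).
\]
Call $h$ \emph{visible} if $F(0)\le K$. For a visible word, Corollary \ref{action} gives
\begin{equation}\label{visible}
\max(F,|F'|,F'')\le3K,\qquad \varphi''\ge k/3\qquad\text{on }[-1,1].
\end{equation}
Since $|\varphi'(0)|\le K$, the minimum of $\varphi$ on $[-1,1]$ is attained at a point $y_h$ with $|y_h|\le3\eta$ and $\varphi'(y_h)=0$. Write $W_*(h)=W(y_h)$. For $0<\delta\le1/2$, call a visible word \emph{$\delta$-flat} if
\[
F(y_h)+F'(y_h)s-F(y_h+s)\le400K\delta^2\qquad\text{for all }|s|\le\delta.
\]
By \eqref{visible} and $F\ge0$, every visible word is $\frac12$-flat.

\begin{lemma}\label{saddle}
There are absolute constants $\eta\in(0,10^{-7}]$ and $k_0$ such that the following hold for all $k\ge k_0$ and all words $h$.
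\begin{enumerate}
\item If $h$ is visible, then $|\I(h)|\le3W_*(h)$.
\item If $h$ is not visible, then $|\I(h)|\le e^{-K/2}$, and $W(y)\le e^{-K/2}$ for $|y|\le3\eta$.
\item If $h$ is $\delta$-flat and $1\le K\delta^2\le16$, then $\I(h)\ge W_*(h)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move the contour to the right half of the circle $|z|=e^y$, continued by two rays of the imaginary axis. Since $|h|\le1$ on the rays,
\begin{equation}\label{contour}
\I(h)=\sqrt{\frac k{2\pi}}\Big(\int_{-\pi/2}^{\pi/2}W(y+i\theta)\,d\theta+\mathcal R\Big),\qquad|\mathcal R|\le\frac2k\,e^{-k-ky}.
\end{equation}
By Lemma \ref{ridge}, $|W(y+i\theta)|\le W(y)\exp(-(ke^y-F(y))(1-\cos\theta))$. If $h$ is visible and $|y|\le1$, then $ke^y-F(y)\ge k/3$, and so
\begin{equation}\label{gauss}
|W(y+i\theta)|\le W(y)e^{-k\theta^2/8},\qquad|\mathcal R|\le\frac2k\,W(y)e^{-k/3}.
\end{equation}
Taking $y=y_h$ proves 1.

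If $h$ is not visible, then $|W(i\theta)|\le e^{-k(1-\cos\theta)-K\cos\theta}\le e^{-K}$. Thus \eqref{contour} with $y=0$ gives $|\I(h)|\le3\sqrt k\,e^{-K}$, which is at most $e^{-K/2}$ once $k$ is large in terms of $\eta$. For $|y|\le3\eta$ we also have $\varphi(y)\le9\eta K-e^{-3\eta}K\le-K/2$. This proves 2.

For 3, let $q(\zeta)=h(e^{y_h+\zeta})\exp(F(y_h)+F'(y_h)\zeta)$, so that $q(0)=1$. Lemma \ref{ridge}, flatness and \eqref{visible} give
\[
|q(\zeta)|\le\exp\big((400+\tfrac32)K\delta^2\big)\le c_0\qquad\text{for }|\zeta|\le\delta,
\]
with $c_0$ absolute. By the Schwarz lemma, $|q(is/\sqrt k)-1|\le2c_0|s|\sqrt\eta$ for $|s|\le\eta^{-1/2}$. Since $\varphi'(y_h)=0$,
\[
\frac{W(y_h+i\theta)}{W_*(h)}=q(i\theta)\exp\big(ke^{y_h}(e^{i\theta}-1-i\theta)\big).
\]
Put $\theta=s/\sqrt k$. As $\eta\to0$ and $k\to\infty$, the right side tends to $e^{-s^2/2}$, uniformly in $h$ and for bounded $s$. By \eqref{gauss} it is dominated by $e^{-s^2/8}$. Hence \eqref{contour} shows that $\I(h)/W_*(h)\to1$ uniformly. We first fix $\eta$ small and then $k_0$ large.
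\end{proof}

The two lemmas combine in an induction over the scale $\delta$.

\begin{theorem}\label{almost}
There are absolute constants $c_1,c_2>0$ such that, under (A1),
\[
\|(R_\lambda^kf)_-\|\le c_1e^{-c_2k}\|f\|
\]
for all $f\ge0$ in $X$, all $\lambda>0$ and all integers $k\ge1$.
\end{theorem}

\begin{proof}
It suffices to prove $\langle R_\lambda^kf,g\rangle\ge-c_1e^{-c_2k}$ for nonnegative unit vectors $f,g$. By Lemma \ref{matrix} we may work in the matrix case. Rescaling $L$, we may take $\lambda=k$. Since $\|R_\lambda^k\|\le1$, we may assume that $k$ is large. Fix $\eta$ as in Lemma \ref{saddle}.

Let $\delta_j=4^{-j}/2$ and $\xi_j=K\delta_j^2$, and let $J$ be the last index with $\xi_J\ge1$. Then $\xi_J<16$ and $2^J\le K^{1/4}$. Put
\[
Q=\lceil3K\rceil+1,\qquad N=(2Q\,2^J+2)^{2^J},\qquad\varepsilon_j=(32N)^{J-j}e^{-K/2}.
\]
We claim that every $\delta_j$-flat word $h$ of length $2^j$, $0\le j\le J$, satisfies
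\begin{equation}\label{claim}
\I(h)\ge e^{-\xi_j}W_*(h)-\varepsilon_j.
\end{equation}
Since $J\log(32N)=O(K^{1/4}\log^2K)$, we have $\varepsilon_0\le e^{-K/4}$ for large $k$. The word of length one is either $\delta_0$-flat or not visible. So \eqref{claim} and Lemma \ref{saddle}(2) give $\I(h)\ge-e^{-K/4}$, and the theorem follows from \eqref{inversion}.

For $j=J$, the claim follows from Lemma \ref{saddle}(3). Let $j<J$ and assume it for $j+1$. Write $\delta=\delta_j$, $\xi=\xi_j\ge16$, $y_0=y_h$ and $W_*=W_*(h)$. If $W_*\le8Ne^{-K/2}$, then $\I(h)\ge-3W_*\ge W_*-\varepsilon_j$ and we are done. So assume $W_*>8Ne^{-K/2}$.

\emph{Step 1: splitting.} Apply Lemma \ref{split} with $t_\pm=e^{y_0\pm\delta}$. This gives at most $N$ pieces $h_\alpha$, with associated functions $F_\alpha,\varphi_\alpha,W_\alpha$, and with minimum points $y_\alpha$ when they are visible. An outer piece has $F_\alpha\ge3K$ at one of the points $y_0\pm\delta$, so it is not visible by Corollary \ref{action}. Give $h_\alpha$ the weight $p_\alpha=W_\alpha(y_0)/W_*$, so that $\sum p_\alpha=1$. By Lemma \ref{saddle}(2), the pieces that are not visible have total weight at most $1/8$. Put
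\[
D_\alpha^\pm=F_\alpha(y_0)\pm F'(y_0)\delta-F_\alpha(y_0\pm\delta).
\]
Flatness of $h$, and Lemma \ref{split} together with \eqref{visible}, give respectively
\[
\sum_\alpha p_\alpha e^{D_\alpha^\pm}\le e^{400\xi},\qquad
\sum_{\alpha\ \mathrm{visible}}p_\alpha e^{(D_\alpha^++D_\alpha^-)/2}\le\frac{2h(e^{y_0}\cosh\delta)}{h(e^{y_0})}\le2e^{3\xi/2}\le e^{2\xi}.
\]
Call a visible piece \emph{steep} if $\max(D_\alpha^+,D_\alpha^-)>401\xi$, \emph{curved} if $D_\alpha^++D_\alpha^->8\xi$, and \emph{distant} if $|y_\alpha-y_0|>\delta/4$. By Markov's inequality, the steep pieces have total weight at most $2e^{-\xi}$, and the curved pieces at most $e^{-2\xi}$.

\emph{Step 2: curved and distant pieces contribute little.} Every visible piece has $W_*(h_\alpha)\le p_\alpha W_*$. For a distant piece, $\varphi_\alpha''\ge k/3$ improves this by the factor $e^{-k\delta^2/96}\le e^{-2\xi}$. By Lemma \ref{saddle}(1), the sum of $|\I(h_\alpha)|$ over all curved or distant pieces is at most $6e^{-2\xi}W_*$.

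\emph{Step 3: the other visible pieces are $\delta/4$-flat.} For such a piece, the function
\[
\chi(s)=F_\alpha(y_0)+F_\alpha'(y_0)s-F_\alpha(y_0+s)+\tfrac32Ks^2
\]
is convex and nonnegative on $[-\delta,\delta]$ by \eqref{visible}. Moreover $\chi(\delta)+\chi(-\delta)=D_\alpha^++D_\alpha^-+3\xi\le11\xi$, so $\chi\le11\xi$ there. With $s_0=y_\alpha-y_0$ and $|s|\le\delta/4$, convexity gives
\begin{align*}
F_\alpha(y_\alpha)+F_\alpha'(y_\alpha)s-F_\alpha(y_\alpha+s)
&\le\chi(s_0+s)-\chi(s_0)-\chi'(s_0)s\\
&\le\chi(s_0+s)+\chi(s_0-s)-2\chi(s_0)\\
&\le22\xi\le400K(\delta/4)^2.
\end{align*}
The induction hypothesis therefore gives $\I(h_\alpha)\ge e^{-\xi/16}W_*(h_\alpha)-\varepsilon_{j+1}$.

\emph{Step 4: enough weight remains.} The visible pieces that are neither steep nor curved have total weight at least $1/2$. For each of them, $\varphi_\alpha'(y_0)=F'(y_0)-F_\alpha'(y_0)$, so $F_\alpha''\le3K$ gives
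\[
\pm\delta\varphi_\alpha'(y_0)\le D_\alpha^\pm+\tfrac32\xi\le403\xi.
\]
Thus $|\varphi_\alpha'(y_0)|\le403K\delta$. Using $\varphi_\alpha''\ge k/3$ and $\eta\le10^{-7}$, we find
\[
|y_\alpha-y_0|\le1209\,\eta\delta\le\frac\delta4,\qquad
\varphi_\alpha(y_0)-\varphi_\alpha(y_\alpha)\le\frac{3\varphi_\alpha'(y_0)^2}{2k}\le\frac\xi{16}.
\]
So these pieces fall under Step 3 and satisfy $W_*(h_\alpha)\ge e^{-\xi/16}p_\alpha W_*$.

Finally, each piece that is not visible has $\I(h_\alpha)\ge-e^{-K/2}\ge-\varepsilon_{j+1}$. Summing over all pieces,
\[
\I(h)\ge\big(\tfrac12e^{-\xi/8}-6e^{-2\xi}\big)W_*-N\varepsilon_{j+1}\ge e^{-\xi}W_*-\varepsilon_j.\qedhere
\]
\end{proof}

The function $\langle S(t)f,f\rangle$ is completely monotone, which is the fact behind the collocated result of \cite{gd}. Theorem \ref{almost} provides a substitute when $f\neq g$.

\begin{corollary}
Assume (A1) and let $f,g\ge0$ be unit vectors. For every integer $k\ge1$, the function $t^{-k-1}\big(\langle S(t)f,g\rangle+c_1e^{-c_2k}\big)$ is completely monotone on $(0,\infty)$.
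\end{corollary}

\begin{proof}
By the spectral theorem, it is the Laplace transform of the nonnegative function $\lambda\mapsto\lambda^k(\langle R_\lambda^kf,g\rangle+c_1e^{-c_2k})/k!$.
\end{proof}

\section{Positive Reduction and Error Estimates}

The Riesz means are useful for model reduction because of the identity
\begin{equation}\label{intertwine}
AR_\lambda^n=\lambda(R_\lambda^{n+1}-R_\lambda^n).
\end{equation}
It says that $A$ acts on them like the generator of a counter that advances at rate $\lambda$. This is the idea of uniformization \cite{jensen}, which is exactly positive when $\lambda\ge\|L\|$. A finite reversible chain also has an exact positive intertwining with a pure birth chain of the same size \cite{mw,df,fill}. Theorem \ref{almost} lets us instead use rates far below $\|L\|$, so that a short chain suffices.

\begin{definition}\label{cascade}
Assume (A1)--(A3), let $k\ge1$ and put $\lambda_j=2^{k-j}\gamma$. Consider the Markov chain with states $(j,n)$, where $0\le j<k$ and $k\le n<4k$, and one absorbing state $\infty$. It leaves $(j,n)$ at rate $\lambda_j$.
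\begin{enumerate}
\item If $n<4k-1$, it moves to $(j,n+1)$.
\item If $n=4k-1$, it moves to $(j+1,Z)$, where $Z$ is a $\mathrm{Binomial}(4k,\frac12)$ variable clipped to $[k,4k-1]$. Every pair $(k,Z)$ is identified with $\infty$.
\end{enumerate}
For one input $b$, let $\hat A$ be the transposed generator of this chain and $\hat B=e_{(0,k)}$. Put
\[
a_{(j,n)}=R_{\lambda_j}^nb,\qquad a_\infty=S_\infty b,\qquad\sigma e_s=(a_s)_+.
\]
The \emph{cascade reduction} of $\Sigma$ consists of one such block for each $b_i$, with the reconstructions added. Its order is $r=m(3k^2+1)$.
\end{definition}

The matrices $\hat A$ and $\hat B$ depend only on $m$, $k$ and $\gamma$. We first verify the two qualitative properties considered in \cite{zz}.

\begin{proposition}
The cascade reduction is a positive reduction. It is exponentially semistable and controllable.
\end{proposition}

\begin{proof}
Positivity holds by construction, and for the rest it suffices to treat one block. The matrix $\hat A$ is triangular, with a simple eigenvalue $0$ and remaining eigenvalues $-\lambda_j$. This gives semistability.

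By the Hautus test, controllability follows if no eigenvector $w$ of $\hat A^\top$ vanishes at $(0,k)$. For the eigenvalue $0$, $w$ is constant. For $-\lambda_j$, back substitution shows that $w$ vanishes at all states after $(j,k)$. At a state on a level $i<j$, the value of $w$ is $\lambda_i/(\lambda_i-\lambda_j)>0$ times its mean at the next state. Since $\mathbb P(Z=k)>0$, all these values are positive multiples of $w(j,k)$. Hence $w(j,k)\neq0$ and $w(0,k)\ne0$.
\end{proof}

We now come to the main result.

\begin{theorem}\label{main}
There are absolute constants $c_3,c_4>0$ with the following property. If $\Sigma$ satisfies (A1)--(A3) and $C$ is bounded, then for every $k\ge1$ the cascade reduction of order $r=m(3k^2+1)$ satisfies
\begin{align*}
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}&\le c_3\,\gamma^{-1/2}\,\|C\|\,\|B\|_\HS\,e^{-c_4\sqrt{r/m}},\\
\|\Sigma-\hat\Sigma\|_{\mathcal H_\infty}&\le c_3\,\gamma^{-1}\,\|C\|\,\|B\|_\HS\,e^{-c_4\sqrt{r/m}}.
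\end{align*}
If moreover $\mu(\Omega)<\infty$ and $S(t)1=1$, the columns of $\sigma$ can be rescaled so that the reduction is also conservative. The bounds then hold with the extra factor $2\kappa$, where $\kappa=\max_i\mu(\Omega)^{1/2}\|b_i\|/\|b_i\|_{L^1}$.
\end{theorem}

\begin{proof}
Both errors are at most $\|C\|$ times the Euclidean norm of the vector of state errors of the individual inputs. We may therefore take $C=I$, $m=1$ and $\|b\|=1$. Let $\sigma_0e_s=a_s$, and let $v(t)=e^{t\hat A}\hat B$ be the law of the chain at time $t$. Decompose
\[
S(t)b-\sigma v(t)=\underbrace{S(t)(b-a_{(0,k)})}_{E_1(t)}+\underbrace{S(t)\sigma_0v(0)-\sigma_0v(t)}_{E_2(t)}+\underbrace{(\sigma_0-\sigma)v(t)}_{E_3(t)}.
\]

For $E_1$, use $0\le1-(1-\lambda/\lambda_0)_+^k\le\min(1,k\lambda/\lambda_0)$. By the spectral theorem, $\|E_1\|_{L^2}^2\le k/(2\lambda_0)$, and the Laplace transform of $E_1$ is bounded by $k/\lambda_0$.

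For $E_2$, note that all $a_s$ lie in $D(A)$, and that $R_{\lambda_k}^n=S_\infty$ for $n\ge1$ by (A2). By \eqref{intertwine}, $(A\sigma_0-\sigma_0\hat A)e_s=0$ unless $s=(j,4k-1)$. In that case it equals $\lambda_jd(L/\lambda_{j+1})b$, where
\[
d(x)=(1-x/2)_+^{4k}-\mathbb E\,(1-x)_+^Z.
\]
For $x>1$ we have $|d(x)|\le2^{-4k}$. For $0\le x\le1$, the binomial theorem shows that $d(x)$ would vanish if $Z$ were not clipped. By Hoeffding's inequality, clipping occurs with probability at most $e^{-k/2}+2^{-4k}$. Thus $|d|\le2e^{-k/2}$. Since $d(0)=0$, (A2) gives
\[
\|S(t)d(L/\lambda_{j+1})b\|\le2e^{-k/2}e^{-\gamma t}.
\]
By Duhamel's formula,
\[
E_2(t)=\sum_{j=0}^{k-1}\int_0^t\lambda_jv_{(j,4k-1)}(s)\,S(t-s)d(L/\lambda_{j+1})b\,ds.
\]
Each scalar function $\lambda_jv_{(j,4k-1)}$ is the probability density of the time at which level $j$ is left. Young's inequality yields $\|E_2\|_{L^2}\le2ke^{-k/2}\gamma^{-1/2}$ and $\|E_2\|_{L^1}\le2ke^{-k/2}\gamma^{-1}$.

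For $E_3$, put $\nu=\max_s\|\sigma e_s-a_s\|$. Theorem \ref{almost} gives $\nu\le c_1e^{-c_2k}$. Also $\sigma e_\infty=a_\infty$, because $S_\infty b\ge0$. Hence $\|E_3(t)\|\le\nu\,\mathbb P(\tau>t)$, where $\tau$ is the absorption time. As $\mathbb E\tau\le\sum_{j<k}3k/\lambda_j\le3k/\gamma$, we get $\|E_3\|_{L^2}\le\nu\sqrt{3k/\gamma}$ and $\|E_3\|_{L^1}\le3k\nu/\gamma$. Altogether,
\begin{equation}\label{explicit}
\begin{aligned}
\gamma^{1/2}\|\Sigma-\hat\Sigma\|_{\mathcal H_2}&\le\sqrt k\,2^{-k/2}+2ke^{-k/2}+\sqrt{3k}\,\nu,\\
\gamma\,\|\Sigma-\hat\Sigma\|_{\mathcal H_\infty}&\le k\,2^{-k}+2ke^{-k/2}+3k\nu.
\end{aligned}
\end{equation}
Since $k\ge\frac12\sqrt{r/m}$, both bounds follow.

If $\mu(\Omega)<\infty$ and $S(t)1=1$, then $\int a_s\,d\mu=\int b\,d\mu$ by self-adjointness. Take $\sigma e_s=\vartheta_s(a_s)_+$, with $\vartheta_s\in(0,1]$ chosen to give the same integral. The reduction is then conservative, because $v(t)$ is a probability vector. Furthermore $\vartheta_\infty=1$ and
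\[
1-\vartheta_s=\frac{\|(a_s)_-\|_{L^1}}{\|(a_s)_+\|_{L^1}}\le\kappa\|(a_s)_-\|.
\]
As $\|a_s\|\le1$, the number $\nu$ grows by at most the factor $1+\kappa\le2\kappa$.
\end{proof}

Dropping the sign constraints does not improve the form of the $\mathcal H_2$-rate. The following argument is standard and uses geometrically spaced poles in the manner of Newman \cite{newman}.

\begin{proposition}\label{lower}
Let $m,r\ge1$ and $\gamma>0$, and put $n=\lceil r/m\rceil+1$. There is a system satisfying (A1)--(A3), with $C=I$, such that every reduced model of order at most $r$, positive or not, has
\[
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}\ge\frac{1}{2n}\,\gamma^{-1/2}\,\|B\|_\HS\,e^{-6\sqrt n}.
\]
\end{proposition}

\begin{proof}
Take $m$ independent copies of $L=\operatorname{diag}(\ell_0,\dots,\ell_{n-1})$, with $\ell_i=\gamma e^{i/\sqrt n}$ and $b=n^{-1/2}\mathbf 1$. Then $\|B\|_\HS^2=m$, and each copy has Gramian $P=n^{-1}[(\ell_i+\ell_j)^{-1}]$. The range of $\sigma$ has codimension at least $mn-r\ge m$, so the squared error is at least $m\lambda_{\min}(P)\ge m/\tr P^{-1}$. The formula for the inverse of a Cauchy matrix and $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$ give
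\[
(P^{-1})_{ii}=2n\ell_i\prod_{j\ne i}\coth^2\frac{|i-j|}{2\sqrt n}\le2n\gamma\,e^{(1+\pi^2)\sqrt n}.
\]
Summing over $i$ proves the claim.
\end{proof}

\subsection{The Heated Bar}

Let $A=d^2/dp^2$ on $L^2[0,1]$ with insulated ends, so that $\gamma=\pi^2$, and heat the left half:
\[
b=1_{[0,1/2]}=\frac12+\sum_{l\ge1}\frac{2\sin(l\pi/2)}{l\pi}\cos(l\pi p).
\]
Keeping the modes $l<r$, as in \cite{zz}, gives the squared state error $\sum_{l\ge r,\ l\text{ odd}}(\pi l)^{-4}$. The $\mathcal H_2$-error is thus of order $r^{-3/2}$. By the Gibbs phenomenon, the reconstructed temperature is negative somewhere just after a heat pulse.

The cascade uses instead the positive parts of the profiles
\[
a_{(j,n)}(p)=\frac12+\sum_{l\ge1}\big(1-2^{j-k}l^2\big)_+^n\,\frac{2\sin(l\pi/2)}{l\pi}\cos(l\pi p),
\]
each rescaled to have integral $1/2$. Here $\kappa=\sqrt2$. By Theorem \ref{main}, nonnegative heating gives nonnegative temperatures, the total heat is exact at all times, and the error is $O(e^{-c_4\sqrt r})$.

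\subsection{Computation}

The construction involves no optimization:
\begin{enumerate}
\item Find a lower bound $\gamma$ for the spectral gap, and form $\hat A$ and $\hat B$.
\item Compute $S_\infty b_i$ and the $3k^2$ Riesz means of each $b_i$.
\item Take positive parts, and rescale if conservation is wanted.
\item Measure $\nu$ for each normalized input and insert it in \eqref{explicit}.
\end{enumerate}
The last step gives a bound with explicit constants, independent of the values of $c_1$ and $c_2$. The Riesz means may be computed by a method that ignores signs. Taking positive parts is nonexpansive in $L^2$, so before rescaling an error $\varepsilon$ in the means adds at most $\varepsilon$ to $\nu$.

\section{Discussion and Conclusion}

For systems satisfying (A1)--(A3), we have constructed reduced models that are positive, semistable and controllable. Their $\mathcal H_2$-error matches the unconstrained worst-case rate up to the constant in the exponent. The exact commutation assumed in \cite{zz} is replaced by the approximate relation $A\sigma_0\approx\sigma_0\hat A$, and the main work is to show that $\sigma_0$ is almost positive.

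The constant $c_2$ produced by our proof is very small. The theorem therefore determines the asymptotic rate, but does not show that the cascade is competitive at low orders. Finding the best constant in Theorem \ref{almost} is a natural next problem. Optimality holds in the worst case, and a particular system may admit much smaller reduced models.

It would also be valuable to include convection. Self-adjointness is used in Lemma \ref{ridge}, and pure transport points to a real obstruction: the passage time through $r$ compartments has squared coefficient of variation at least $1/r$ \cite{as}. Whether Theorem \ref{main} extends to positive semigroups with sectorial generators remains open.

\end{document}
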